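# A Limiting Lagrangean with One Direction for Convex Optimization in Infinite Dimensions

Claude

*Autonomous unpublished manuscript*

## Abstract

Jeroslow showed that, under a weak constraint qualification, the duality gap of a convex program in $R^n$ with arbitrarily many constraints is closed by perturbing the Lagrangean along a single direction. We determine the closed convex sets $K$ in a Banach space over which this is true for every closed convex program of finite value: they are exactly the weakly complete ones. They include all closed convex subsets of the positive cone of $L^p$, $1<p<\infty$. Over any other closed convex set there is a program with an affine objective and one Lipschitz convex constraint whose gap no finite-dimensional family of affine perturbations closes.

We also give the exact criterion in every locally convex space whose weak\* dual has a web, a class containing the metrizable spaces and the weak\* duals of Banach spaces. The criterion is weak completeness together with a countable domination property. The assumption on the space cannot be omitted. The positive result retains Jeroslow's affine minorants and finitely nonzero multipliers.

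**Key Words:** 1) Lagrangean; 2) Duality gap; 3) Infinite programming; 4) Weak completeness; 5) Convexity.

---

Let $X$ be a real Hausdorff locally convex space, $X^*$ its dual, and $A=X^*\oplus R$ the space of continuous affine forms on $X$. Our subject is the program

$$\text{(CP)}\qquad \inf f_0(x)\quad\text{subject to } f_h(x)\le 0\ \ (h\in H),\quad x\in K .$$

Here $H$ is any index set, $K$ is nonempty and convex, and each $f_h:X\to R\cup\{+\infty\}$ is convex. The value of (CP) is written $v(P)$. We call (CP) *closed* if $K$ is closed and all the functions are proper and lower semicontinuous.

We ask for one form $w\in A$ such that, for each $0<\theta\le1$, some multipliers $\lambda_h\ge0$, only finitely many of them nonzero, give

$$\text{(DE)}\qquad f_0(x)+\theta w(x)+\sum_{h\in H}\lambda_hf_h(x)\ \ge\ v(P)\qquad\text{for all }x\in K .$$

Terms with $\lambda_h=0$ are omitted from such sums. For $X=R^n$, under a weak constraint qualification, Jeroslow [13, Theorem 3] proved a refinement of (DE) in terms of affine minorants, with a weight $1+\theta w_0$ on $f_0$.

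Two properties of $K$ decide whether his theorem survives in infinite dimensions.

> **(W)** $K$ is complete for the weak topology $\sigma(X,X^*)$.
>
> **(D)** For every sequence in $A$ there is a finite-dimensional subspace $G\subseteq A$ such that each term of the sequence is majorized on $K$ by some member of $G$.

Every closed convex subset of $R^n$ has both. Suppose that $X^*$ has a web (Section 1) and that $K$ is closed. We show that (DE), with its refinement, holds for all closed programs of finite value over $K$ **if and only if** $K$ satisfies (W) and (D) (Corollary 2). In a Banach space (W) alone is the criterion (Theorem 4). No Slater point is assumed.

Jeroslow takes his direction from the relative interior of a cone of valid inequalities. In our setting that cone may have no relative interior (Example 2). We construct the direction instead as the sum of a series of nonnegative error terms, and use (D) to show that these terms can be chosen summable.

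Linear perturbation of the Lagrangean goes back to Duffin [9]. In $R^n$, the one-direction theorem was reproved and extended by Borwein [5, 6] and by Karney and Morley [14]; see also [3] on the passage to closures. We claim nothing new for $R^n$. The closest infinite-dimensional results are those of Duffin and Jeroslow [10], Blair, Duffin and Jeroslow [4], and Pomerol [17]. There, under hypotheses of reflexivity type, the perturbation tends to zero in the dual space without being confined to one ray. More recent work closes the gap under weak local compactness and a recession condition [8], or under Slater's condition with infinite sums of constraints [12]. To our knowledge, the sets over which one direction suffices have not been determined before.

Several tools are borrowed. Weakly complete convex cones were studied by Choquet [7]. Lemma 3 adapts to convex sets the Krein–Andô duality between normal and generating cones [1]. Summing errors into one dominating element is the usual device of relative uniform convergence, and (D2) below is the σ-property of Riesz space theory [16]. The choice of a strand in a web is De Wilde's method [11].

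## Section 1: A Ray Theorem for Systems of Affine Inequalities

Let $A_+$ be the cone of forms in $A$ that are nonnegative on $K$. Write $a\preceq b$ for $b-a\in A_+$, and put $Y=A_+-A_+$. The subspace $Y$ contains the constants.

**Lemma 1:** (D) holds if and only if both of the following do.

(D1) $Y$ has finite codimension in $A$.

(D2) For each sequence $p_k\in A_+$ there are $p\in A_+$ and $t_k>0$ with $p_k\preceq t_kp$ for all $k$.

*Proof:* Assume (D). Every sequence in $A$ then lies in some $G+Y$ with $G$ finite-dimensional, so no sequence is linearly independent modulo $Y$. This is (D1).

Next let $0\preceq p_k\preceq g_k\in G$. Finitely many of the $g_k$ span all of them. If $p$ is the sum of these finitely many, each $g_k$ is majorized on $K$ by a positive multiple of $p$. This is (D2).

Conversely, let $G_0$ be a finite-dimensional complement of $Y$. Write $a_k=p_k-q_k+b_k$ with $p_k,q_k\in A_+$ and $b_k\in G_0$. Then $a_k\preceq t_kp+b_k\in Rp+G_0$. Q.E.D.

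A *web* in $X^*$ is a family of absolutely convex sets $W_{n_1\dots n_k}$, indexed by finite sequences of positive integers, with two properties:

* $X^*=\bigcup_nW_n$, and $W_{n_1\dots n_k}=\bigcup_nW_{n_1\dots n_kn}$.
* For each sequence $(n_k)$ there are $\rho_k>0$ such that $\sum_k\rho_ka_k$ converges pointwise on $X$ to a member of $X^*$ whenever $a_k\in W_{n_1\dots n_k}$.

Adjoining a real coordinate preserves the existence of a web. To see this, replace the first index by a pair $(n_1,m)$, multiply the sets by $[-m,m]$, and decrease $\rho_k$ to at most $2^{-k}$. Thus a web in $X^*$ gives one in $A$ and one in $(X\times R)^*$.

**Lemma 2:** Suppose that $X^*$ has a web and that $K$ satisfies (D). Let $C$ be a convex cone with $A_+\subseteq C\subseteq A$, and let $c\in A$. Suppose that $\varphi(c)\ge0$ for every linear functional $\varphi$ on $A$ that is nonnegative on $C$; no continuity of $\varphi$ is required.

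Then there is $w\in C$ such that $c+\theta w\in C$ for all $\theta>0$.

*Proof:* Call $S\subseteq A_+$ *large* if every $p\in A_+$ satisfies $p\preceq ts$ for some $s\in S$ and $t>0$.

If a large set is a countable union $\bigcup_nS^n$, then some $S^n$ is large. Otherwise, choose $p_n\in A_+$ majorized by no positive multiple of a member of $S^n$, and let $p$ be given by (D2). Then $p\preceq ts$ with $s$ in some $S^n$, and $p_n\preceq t_nts$ is a contradiction.

Since $A_+$ is large, we can therefore choose $n_1,n_2,\dots$ successively, in a web of $A$, so that every set
$$S_k=A_+\cap W_{n_1\dots n_k}$$
is large. These sets are convex and contain $0$. Let $\rho_k$ be the numbers attached to $(n_k)$.

Put $V=C-C$. Every linear functional vanishing on $V$ vanishes at $c$, so $c\in V$. By (D1) there are $e_1,\dots,e_m\in C$ with $V=Y+\operatorname{span}\{e_1,\dots,e_m\}$. Let $e$ be their sum, and define the convex sets
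$$U_k=C-\frac{\rho_k}{k}S_k-\Big[0,\frac1k\Big]e\ \subseteq V .$$

Each $U_k$ is absorbing in $V$. Indeed, let $u=p-q+\sum_i\alpha_ie_i$ with $p,q\in A_+$. Choose $s\in S_k$ and $t>0$ with $q\preceq ts$, and choose $\alpha\ge0$ exceeding all $|\alpha_i|$. Then $u+ts+\alpha e\in C$, so $\varepsilon u\in U_k$ for all small $\varepsilon>0$.

Suppose $c\notin U_k$. The Hahn–Banach theorem, applied to the gauge of $U_k$, gives a linear $\psi$ on $V$ with $\psi(c)\ge1$ and $\psi\le1$ on $U_k$. As $U_k$ contains the cone $C$, we have $\psi\le0$ on $C$. Any linear extension of $-\psi$ to $A$ then contradicts the hypothesis.

Hence $c\in U_k$. Since $e\in C$, there is $s_k\in S_k$ with
$$c+\frac1k(e+\rho_ks_k)\in C. \tag{1}$$
Set $w=e+\sum_j\rho_js_j$. The series converges pointwise to a member of $A$, and its terms are nonnegative on $K$. So $w\in C$, and $w-e-\rho_ks_k\in A_+$ for every $k$. By (1), $c+w/k\in C$ for every $k$. Adding nonnegative multiples of $w$ gives every $\theta>0$. Q.E.D.

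Let $\hat K$ be the set of linear functionals $\varphi$ on $A$ with $\varphi\ge0$ on $A_+$ and $\varphi(1)=1$. Let $\delta_x$ denote evaluation at $x$. The weak completion of $X$ is the algebraic dual of $X^*$, and by the separation theorem the closure of $K$ in that space is identified with $\hat K$. Consequently
$$\text{(W) holds}\iff \hat K=\{\delta_x\mid x\in K\}. \tag{2}$$

The next theorem extends Theorem 1 of [13] and Blair's ascent ray theorem [2].

**Theorem 1:** Suppose that $X^*$ has a web and that $K$ satisfies (W) and (D). For any family $a_i\in A$, $i\in I$, consider the system
$$x\in K,\qquad a_i(x)\ge0\quad(i\in I), \tag{3}$$
and put $C=A_++\operatorname{cone}\{a_i\mid i\in I\}$.

(a) If (3) is consistent and implies $c(x)\ge0$, where $c\in A$, then there is $w\in C$ with $c+\theta w\in C$ for all $\theta>0$.

(b) If (3) is inconsistent, there is $w\in A$ with $w-N\in C$ for all $N>0$.

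*Proof:* Let $\varphi$ be linear and nonnegative on $C$. In particular $\varphi(1)\ge0$.

In case (a), let $x^0$ solve (3). For $t>0$, (2) shows that $(\varphi+t\delta_{x^0})/(\varphi(1)+t)$ is evaluation at a point of $K$, and that point solves (3). So $\varphi(c)+tc(x^0)\ge0$. Letting $t\searrow0$ gives $\varphi(c)\ge0$, and Lemma 2 applies.

In case (b) we have $\varphi(1)=0$, since otherwise $\varphi/\varphi(1)$ would yield a solution of (3). Apply Lemma 2 with $c=-1$ and $\theta=1/N$. Q.E.D.

## Section 2: The Hypotheses in Familiar Spaces

In each of the following cases $X^*$ has a web, with $\rho_k=2^{-k}$.

* $X$ is metrizable, with a base $(U_n)$ of neighborhoods of $0$. Take $W_{n_1\dots n_k}=\{a\mid |a|\le1\text{ on }U_{n_1}\}$.
* $X$ is a countable inductive limit of metrizable spaces $X_i$, with bases $(U_{i,n})_n$. Take $W_{n_1\dots n_k}=\{a\mid |a|\le1\text{ on }U_{i,n_i}\text{ for }i\le k\}$.
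* $X$ is the weak\* dual of a Fréchet space $E$ with seminorms $q_i$, so that $X^*=E$. Take $W_{n_1\dots n_k}=\{a\mid q_i(a)\le n_i\text{ for }i\le k\}$.

We shall use the Kneser–Fan minimax theorem in the following form. If the real function $\Phi(x,t)$ is convex in $x$ on a convex set, and affine and continuous in $t$ on a compact convex set, then $\inf_x\max_t\Phi=\max_t\inf_x\Phi$.

A weakly locally compact closed convex set $K$ satisfies (W) and (D). Indeed, suppose $0\in K$, and let $K_0=\{x\in K\mid |b_i(x)|\le1,\ i\le m\}$ be weakly compact, with $b_i\in X^*$. For $x\in K$ we have $x/(1+\sum_i|b_i(x)|)\in K_0$. So every weakly Cauchy net in $K$ is eventually in a multiple of $K_0$, which gives (W). Also each $a\in A$ is at most a constant times $1+\sum_i|b_i|$ on $K$. By the minimax theorem, $G=\operatorname{span}\{1,b_1,\dots,b_m\}$ serves in (D) for all sequences at once.

In Banach spaces the class is much larger. Note that (D1) says that the barrier cone of $K$, the set of $a\in X^*$ bounded above on $K$, spans a subspace of finite codimension in $X^*$.

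**Lemma 3:** Let $K$ be a nonempty closed convex set in a Banach space $X$ with closed unit ball $B$. The following are equivalent.

(i) $K$ satisfies (W) and (D).

(ii) $K$ satisfies (W).

(iii) Every $K\cap rB$ is weakly compact, and (D1) holds.

(iv) Every $K\cap rB$ is weakly compact, and there are a closed subspace $X_1$ of finite codimension and a constant $M$ such that
$$x\pm y\in K,\ \ y\in X_1\quad\Longrightarrow\quad\|y\|\le M(1+\|x\|). \tag{4}$$

If instead $X$ is the dual of a Banach space $E$, with the weak\* topology, and $K$ is nonempty, convex and closed in that topology, then (i) is equivalent to (D1).

*Proof:* In both settings $A$ is a Banach space, normed by $\|a+\alpha\|=\|a\|+|\alpha|$ for $a\in X^*$ and $\alpha\in R$. The cone $A_+$ is closed. Property (D2) always holds, with $p=\sum_k2^{-k}p_k/(1+\|p_k\|)$.

The space $Y$ is complete in the norm
$$\|y\|_Y=\inf\{\|p\|+\|q\|\mid y=p-q,\ \ p,q\in A_+\}\ \ge\|y\|,$$
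because an absolutely convergent series in $Y$ splits into two absolutely convergent series in $A_+$.

Suppose (D1) holds, and let $G_0\subseteq X^*$ be a complement of $Y$. By the open mapping theorem there is $M$ such that every $a\in A$ can be written
$$a=p-q+g,\qquad p,q\in A_+,\quad g\in G_0,\quad\|p\|+\|q\|+\|g\|\le M\|a\|. \tag{5}$$
Any $\varphi\in\hat K$ is bounded on the unit vectors of $A_+$. Otherwise we could choose such vectors with $\varphi(p_k)\ge4^k$, and $\varphi(\sum_j2^{-j}p_j)\ge2^k$ would hold for all $k$. By (5), $\varphi$ is norm continuous.

In the weak\* setting, it follows that $\varphi=\delta_x$ for some $x\in E^*$, and $x\in K$ by separation. With Lemma 1, this proves the last assertion.

*(iii) implies (i).* By the preceding argument, each $\varphi\in\hat K$ is a point of the weak\* closure of $K$ in $X^{**}$. The sets $K\cap rB$ are weak\* compact in $X^{**}$, so $K$ is weak\* closed there by the Krein–Šmulian theorem. This gives (W), and Lemma 1 gives (D).

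*(i) implies (ii)* trivially.

*(ii) implies (iii).* Each $K\cap rB$ is weakly complete and weakly precompact, hence weakly compact. If (D1) failed, there would be unit vectors $a_k\in X^*$ independent modulo $Y$, and a linear $\psi$ on $A$ vanishing on $Y$ with $\psi(a_k)=k$. For $x\in K$, the functional $\delta_x+\psi$ would be a discontinuous member of $\hat K$, contrary to (2).

*(iii) implies (iv).* Let $X_1$ be the common kernel of $G_0$. If $x\pm y\in K$ and $p\in A_+$, then
$$|p(y)-p(0)|\le p(x)\le\|p\|(1+\|x\|).$$
Applying (5) to each unit vector $a\in X^*$ gives (4).

*(iv) implies (iii).* Fix a unit vector $a\in X^*$. Let $Q=\{(x,y)\mid x\pm y\in K\}$, and let $\pi:X\to X/X_1$ be the quotient map. The function
$$\nu(\xi)=\inf\{M(1+\|x\|)-a(y)\mid (x,y)\in Q,\ \pi y=\xi\}$$
is convex on a finite-dimensional space. Its domain is symmetric, and $0\le\nu(0)<\infty$ by (4). So it has a subgradient at $0$. Thus some $g\in X_1^\perp$ satisfies $(a+g)(y)\le M(1+\|x\|)$ on $Q$.

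The minimax theorem on the weak\* compact dual ball of radius $M$ gives $b\in X^*$ with $(a+g)(y)\le M+b(x)$ on $Q$. Take $x=(x'+x'')/2$ and $y=(x'-x'')/2$ with $x',x''\in K$. Then
$$(b-a-g)(x')+(b+a+g)(x'')\ge-2M .$$
Both forms $b\pm(a+g)$ are therefore bounded below on $K$, and so lie in $Y$. Hence $a\in Y+X_1^\perp$, which proves (D1). Q.E.D.

**Corollary 1:** The following nonempty convex sets satisfy (W) and (D).

(a) Closed subsets of a normal cone in a reflexive Banach space. Examples of such cones are the positive cone of $L^p$ and the positive semidefinite cone of the self-adjoint Schatten $p$-class, for $1<p<\infty$.

(b) Weak\* closed subsets of the positive cone in the dual of a Banach lattice $E$, with the weak\* topology. Examples of such duals are $\ell^1$, $L^\infty[0,1]$, and the Radon measures on a compact space.

*Proof:* In (a), $x\pm y\in K$ gives $0\le x+y\le2x$, so normality gives (4) with $X_1=X$. In (b), $E_+\subseteq A_+$ and $E=E_+-E_+$, so $Y=A$. Q.E.D.

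By contrast, an infinite-dimensional Hilbert space, taken as $K$, fails (4). The positive cone of $L^1[0,1]$, in the norm topology, fails the compactness condition. In the Fréchet space $R^{\mathbb N}$, the positive cone satisfies (W), but the coordinate functions violate (D2). So (D) is not redundant in general.

## Section 3: The Main Result

Let $\mathcal M_h$ be the convex set of $\beta\in A$ with $\beta\le f_h$ on $X$. When it is nonempty, put $\operatorname{cl}f_h=\sup\mathcal M_h$. Let (CP)′ be the program with data $\operatorname{cl}K$ and $\operatorname{cl}f_h$, and let $v(P')$ be its value. For a closed program, every $\mathcal M_h$ is nonempty and (CP)′ coincides with (CP).

**Theorem 2:** Suppose that $X^*$ has a web and that $\operatorname{cl}K$ satisfies (W) and (D). Suppose that every $\mathcal M_h$ is nonempty, and that $v(P)=v(P')$ is finite.

Then there is $w\in A$ with the following property. For each $0<\theta\le1$ there are $\gamma\in A$, forms $\beta^h\in A$ for $h\in\{0\}\cup H$, and scalars $\lambda_h\ge0$ for $h\in H$, only finitely many of them nonzero, satisfying:

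*Condition 1:* $\gamma(x)\le0$ for $x\in K$.

*Condition 2:* $\beta^h(x)\le f_h(x)$ for $x\in X$ and $h\in\{0\}\cup H$.

*Condition 3:* $\gamma(x)+\beta^0(x)+\theta w(x)+\sum_{h\in H}\lambda_h\beta^h(x)=v(P)$ for all $x\in X$.

In particular, (DE) holds.

*Proof:* Write $v=v(P)$. We work in $X\times R$, with points $(x,z)$, over the set $\operatorname{cl}K\times R$. This set satisfies (W). It also satisfies (D), since the coordinate $z$ can be adjoined to $G$. The forms nonnegative on it are exactly the members of $A_+$, regarded as independent of $z$.

The system
$$z-\beta(x)\ge0\quad(\beta\in\mathcal M_0),\qquad -\beta(x)\ge0\quad(\beta\in\mathcal M_h,\ h\in H)$$
is consistent over this set and implies $z-v\ge0$, because $v=v(P')$.

Theorem 1(a) provides a direction $w_0z+u(x)$ in the corresponding cone $C$. Every generator of $C$ has a nonnegative coefficient of $z$, so $w_0\ge0$.

Fix $\tau>0$ and put $\sigma=1+\tau w_0$. In a representation of $z-v+\tau(w_0z+u)$ as a member of $C$, the weights of the forms $z-\beta$ add up to $\sigma$. Since each $\mathcal M_h$ is convex, we may combine the terms belonging to each $h$. We obtain
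$$z-v+\tau(w_0z+u)=p+\sigma(z-\beta^0)-\sum_{h\in H}\mu_h\beta^h ,$$
where $p\in A_+$, $\beta^h\in\mathcal M_h$, and the $\mu_h\ge0$ are finitely nonzero. When $\mu_h=0$, any $\beta^h\in\mathcal M_h$ will do.

Cancel $z$, rearrange, and add $\tau w_0v$ to both sides. After division by $\sigma$ this reads
$$-\frac p\sigma+\beta^0+\frac\tau\sigma(u+w_0v)+\sum_{h\in H}\frac{\mu_h}\sigma\beta^h=v .$$
As $\tau$ runs through $(0,1]$, the ratio $\tau/\sigma$ runs through $(0,1/(1+w_0)]$. Conditions 1–3 therefore hold with
$$w=\frac{u+w_0v}{1+w_0},\qquad\gamma=-\frac p\sigma,\qquad\lambda_h=\frac{\mu_h}\sigma .$$
Substituting Conditions 1 and 2 into Condition 3 gives (DE). Q.E.D.

The hypothesis $v(P)=v(P')$ is necessary for Conditions 1–3. At a feasible point $x$ of (CP)′ they give $\operatorname{cl}f_0(x)+\theta w(x)\ge v(P)$ for all small $\theta$, so $v(P')\ge v(P)$. The reverse inequality always holds.

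In $R^n$, Jeroslow's constraint qualification implies $v(P)=v(P')$ [13, Corollary 1], and our other hypotheses are automatic. So Theorem 2 contains his existence theorem, with weight $1$ on the objective.

For the converse we allow more general perturbations. For $u\in A$ put
$$d(u)=\sup_\lambda\ \inf_{x\in K}\Big\{f_0(x)+u(x)+\sum_{h\in H}\lambda_hf_h(x)\Big\},$$
where $\lambda$ ranges over the nonnegative, finitely nonzero multipliers. Say that *finitely many directions suffice* for (CP) if, for some finite-dimensional subspace $G\subseteq A$,
$$\limsup_{u\to0,\ u\in G}d(u)\ge v(P). \tag{6}$$
Clearly (DE) implies (6). When $f_0\in A$, so does the version of (DE) with a weight $1+\theta w_0$ on $f_0$.

**Theorem 3:** Let $X$ be any Hausdorff locally convex space. Let $K$ be a nonempty closed convex set that fails (W) or fails (D).

Then there is a program over $K$, with all $f_h\in A$ and $v(P)=0$, for which finitely many directions do not suffice.

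*Proof:* By translation we may assume $0\in K$.

*Suppose (W) fails.* By (2), some $\varphi\in\hat K$ is not evaluation at a point of $K$. Since $K$ is closed and convex, it is not evaluation at any point of $X$.

The subspace $L=\{a\in X^*\mid\varphi(a)=0\}$ separates the points of $X$. For if $L$ annihilated some $x\ne0$, then $\delta_x$ would be a nonzero multiple of $\varphi$ on $X^*$, and $\varphi$ would be evaluation at a multiple of $x$.

Since $\varphi\neq\delta_0$, we can choose $f_0\in X^*$ with $\varphi(f_0)=-1$. Impose the constraints $a(x)\le0$ for $a\in L$. The only feasible point is $0$, so $v(P)=0$. If $f_0+u+a-\alpha\in A_+$, with $a\in L$ and $\alpha\in R$, then $\alpha\le-1+\varphi(u)$. Hence $d(u)\le-1+\varphi(u)$. As $\varphi$ is continuous on each finite-dimensional $G$, (6) fails.

*Suppose (D) fails.* Then $K$ contains a point $x^1\ne0$. Choose $c\in X^*$ with $c(x^1)=1$. We first find forms $a_k\in A$, nonnegative at $0$ and at $x^1$, with the following property.

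> (∗) For each finite-dimensional $G\subseteq A$ there is $N\ge1$ such that, if a finite sum $\sum_kt_ka_k$ with $t_k\ge0$ is majorized on $K$ by a member of $G$, then $t_k=0$ for all $k>N$.

If (D1) fails, take the $a_k$ independent modulo $Y$, and add constants to make them nonnegative at $0$ and $x^1$. Their span meets $G+Y$ in a finite-dimensional space, and (∗) follows.

If (D2) fails for the sequence $(p_k)$, take $a_k=p_1+\dots+p_k$. Were (∗) false for some $G$, infinitely many $a_k$ would be majorized by members of $G$, and hence every $p_k$ would be. The proof of Lemma 1 would then give (D2) for this sequence.

Now define
$$f_0=-c,\qquad f_{jk}=c-\frac1k-\frac{a_k}j\qquad(j,k\ge1).$$
The point $0$ is feasible. Letting first $j$ and then $k$ tend to infinity shows that $c\le0$ at every feasible point. So $v(P)=0$.

Let $G$ be finite-dimensional. We may enlarge it to contain $1$ and $c$; then take $N$ from (∗). Suppose that $u\in G$, $\alpha\in R$, and
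$$f_0+u+\sum_{j,k}\lambda_{jk}f_{jk}\ge\alpha\quad\text{on }K .$$
Then $\sum_k\big(\sum_j\lambda_{jk}/j\big)a_k$ is majorized on $K$ by a member of $G$. So $\lambda_{jk}=0$ for $k>N$.

At the point $y=x^1/N\in K$ we have $f_{jk}(y)\le0$ for all $k\le N$. Hence $\alpha\le-1/N+u(y)$. Thus $d(u)\le-1/N+u(y)$ on $G$, and (6) fails. Q.E.D.

**Corollary 2:** Suppose that $X^*$ has a web and that $K$ is nonempty, closed and convex. The following are equivalent.

(a) Every closed program of finite value over $K$ satisfies the conclusion of Theorem 2.

(b) Finitely many directions suffice for every program of finite value over $K$ with all $f_h\in A$.

(c) $K$ satisfies (W) and (D).

*Proof:* Theorem 2 shows that (c) implies (a). Statement (a) implies (b) through (DE). Theorem 3 shows that (b) implies (c). Q.E.D.

In a Banach space, a single constraint already detects the obstruction.

**Theorem 4:** For a nonempty closed convex set $K$ in a Banach space, the following are equivalent.

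(a) Every closed program of finite value over $K$ satisfies the conclusion of Theorem 2.

(b) Finitely many directions suffice for every program of finite value over $K$ with $f_0\in A$ and one Lipschitz convex constraint.

(c) $K$ is weakly complete.

*Proof:* Lemma 3 and Theorem 2 show that (c) implies (a), and (a) implies (b). Suppose that (c) fails, and assume $0\in K$. By Lemma 3 there are two cases.

*Case 1: some $K\cap rB$ is not weakly compact.* By the Eberlein–Šmulian theorem it contains a sequence $(y_j)$ with no weak cluster point. Let $X_0$ be the closed span of this sequence. A subnet converges weak\* to some $\varphi\in X_0^{**}\setminus X_0$.

As in Theorem 3, the kernel of $\varphi$ in $X_0^*$ separates the points of $X_0$. Since $X_0\setminus\{0\}$ is Lindelöf, some sequence $(a_k)$ in the unit ball of this kernel does so as well. Choose $f_0\in X_0^*$ with $\varphi(f_0)=-1$. Extend all these functionals to $X$ with the same norms, and put
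$$f_1(x)=\operatorname{dist}(x,X_0)+\sum_k2^{-k}|a_k(x)| .$$
The only feasible point is $0$, so $v(P)=0$. Along the subnet, $f_1(y_j)\to0$ and $f_0(y_j)\to-1$. Hence $d(u)\le-1+(1+r)\|u\|$, and (6) fails.

*Case 2: (D1) fails.* Take unit vectors $a_k\in X^*$ independent modulo $Y$, and let $Z$ be their norm closed span. The operator $T:\ell^\infty\to Z$ given by $Tt=\sum_k2^{-k}t_ka_k$ is compact. The space $Y\cap Z$ is complete in $\|\cdot\|_Y$ and has infinite codimension in $Z$.

A compact perturbation of a bounded surjection between Banach spaces has range of finite codimension [15, Theorem IV.5.26]. So the map $(y,t)\mapsto y+Tt$ from $(Y\cap Z)\times\ell^\infty$ to $Z$ is not onto. We can therefore choose
$$f_0\in Z\setminus(Y+T\ell^\infty),\qquad\text{and put}\qquad f_1(x)=\sum_k2^{-k}|a_k(x)| .$$
The point $0$ is feasible, and $f_0$ vanishes at every feasible point. So $v(P)=0$.

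If $d(u)>-\infty$, then $f_0+u+\lambda f_1$ is bounded below on $K$ for some $\lambda\ge0$. The minimax theorem on the compact cube $[-\lambda,\lambda]^{\mathbb N}$ gives $t$ such that $f_0+u+Tt$ is bounded below on $K$. Hence $f_0+u\in Y+T\ell^\infty$.

The members $u$ of a finite-dimensional $G$ that satisfy this last condition form an affine subspace, possibly empty, which omits $0$. So $d(u)=-\infty$ for all $u\in G$ near $0$, and (6) fails. Q.E.D.

The web cannot be dropped from Theorem 2. The following example rests on the classical fact that the space of measurable functions carries no nonzero positive linear functional.

**Example 1:** Let $I$ be the set of almost-everywhere classes of finite nonnegative measurable functions on $[0,1]$. Give $X=R^I$ the product topology. Let $K$ be the closed convex cone generated by the points with coordinates
$$x_f=\int_J\min(f,m)\qquad(f\in I),$$
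where $J\subseteq[0,1]$ is measurable and $m\ge1$. Being closed in a product of lines, $K$ satisfies (W).

If $tf\le g$ with $0<t\le1$, then $0\le tx_f\le x_g$ on $K$. A sequence in $A$ involves only countably many coordinates $f_n$. By the Borel–Cantelli lemma, there are $0<t_n\le1$ for which $g=\sum_nt_nf_n$ is finite almost everywhere. So (D) holds, with $G=\operatorname{span}\{1,x_g\}$.

Minimize $-x_{\mathbf 1}$ over $K$ subject to $x_{f+g}=x_f+x_g$ for all $f,g\in I$. Each equation is written as two inequalities. The origin is feasible.

Suppose a feasible $x$ had $x_{\mathbf 1}>0$. By bisection there would be intervals $J_n$ of length $2^{-n}$ whose indicators $\chi_n$ have $x_{\chi_n}>0$. Choose integers $m_n$ with $m_nx_{\chi_n}\ge n$. Then $g=\sum_nm_n\chi_n$ belongs to $I$, and additivity and nonnegativity give $x_g\ge n$ for all $n$. This is impossible, so $v(P)=0$.

For a form $a=\alpha+\sum_fs_fx_f$, define the measurable function $\Gamma a=\sum_fs_ff$. If $a\ge0$ on the cone $K$, its linear part is nonnegative at every generator. Varying $J$ and then letting $m\to\infty$ gives $\Gamma a\ge0$ almost everywhere. Also $\Gamma$ annihilates the constraints. So (DE) would give $-1+\Gamma w/k\ge0$ almost everywhere for every $k$. This is impossible, since $\Gamma w$ is finite.

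## Section 4: Comparison with the Ordinary Lagrangean

The ordinary dual value is $d(0)$. Whenever (DE) holds,
$$v(P)\le d(\theta w)\le f_0(x)+\theta w(x)$$
for every feasible $x$. Letting $\theta\searrow0$, and then taking the infimum over $x$, gives the limiting Lagrangean equation
$$\lim_{\theta\searrow0}\ \sup_\lambda\ \inf_{x\in K}\Big\{f_0(x)+\theta w(x)+\sum_{h\in H}\lambda_hf_h(x)\Big\}=v(P). \tag{7}$$
Under the hypotheses of Theorem 2, this can hold while $d(0)=-\infty$. The direction may also have to depend on the objective.

**Example 2:** Let $K$ be the positive cone of $\ell^2$. Let $f_0(x)=-\sum_ic_ix_i$, where $c\in\ell^2$ and all $c_i>0$. Impose $x_i\le0$ for all $i$. Then $v(P)=0$ and $d(0)=-\infty$.

A form $w(x)=\alpha+\sum_iw_ix_i$ satisfies (DE) exactly when $\alpha\ge0$ and, for each $\theta$, we have $\theta w_i\ge c_i$ for all but finitely many $i$. The latter says that $w_i/c_i\to+\infty$. Such a $w$ exists for each $c$. No single $w$ serves for all $c$, as the choice $c_i=|w_i|+2^{-i}$ shows.

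In particular, the cone $A_++\operatorname{cone}\{-x_i\}$ has no algebraic relative interior point, since such a point would serve for every $c$.

Finally, the two conditions need not be supplied by $K$ itself. The objective and finitely many constraints may supply them, and this covers some programs with $K=X$.

**Corollary 3:** Suppose that $X^*$ has a web, that (CP) is closed and has finite value $v$, and that all $f_h$ are finite on $K$. Suppose that, for some finite $H_0\subseteq H$, the set
$$K_1=\{x\in K\mid f_0(x)\le v+1,\ \ f_h(x)\le1\ \ (h\in H_0)\}$$
satisfies (W) and (D).

Then, for some $w\in A$, (DE) holds on all of $K$, and (7) holds.

*Proof:* The program over $K_1$ is closed and has value $v$. By Theorem 2 there is $w$ such that, for each $0<\tau\le1$ and suitable $\lambda$,
$$f_0+\tau w+\sum_h\lambda_hf_h-v\ge0\quad\text{on }K_1 .$$
A feasible point of (CP) with $f_0<v+1$ is a Slater point for the finitely many inequalities defining $K_1$ in $K$. The ordinary multiplier theorem gives $\mu_0\ge0$ and $\mu_h\ge0$, $h\in H_0$, with
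$$f_0+\tau w+\sum_h\lambda_hf_h-v+\mu_0(f_0-v-1)+\sum_{h\in H_0}\mu_h(f_h-1)\ge0\quad\text{on }K .$$
Discard the nonpositive constant $-\mu_0-\sum_{h\in H_0}\mu_h$ and divide by $1+\mu_0$. This gives the inequality in (DE) for $\theta=\tau/(1+\mu_0)$.

The set of $\theta>0$ for which that inequality can be met is convex, and it has arbitrarily small members. So it contains an interval $(0,\theta_1]$. Replace $w$ by $\theta_1w$. Q.E.D.
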